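# Counting Corners: The Limits of Regret Bounded by the Leader's Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale bounded the regret against $n$ experts by $O(\sqrt{V\log n}+\log n)$, where $V$ is the largest variation any expert has had while leading. We ask how far this bound can be improved when the experts are the extreme points of a convex set, the costs are bounded affine functions, and $V$ is known.

The dimension cannot replace $\log n$. On the $d$-dimensional ball the minimax regret over $T$ rounds is $\Theta(\sqrt{dV\log T})$, for large $T$, $2\le d\le T^{1/4}$ and $d\log T\le V\le\sqrt T$. If $V$ bounds only the variation of the final leader, then *every* set with $n$ extreme points forces regret $\Omega(\sqrt{V\log n})$ over long enough horizons. Under the original definition, however, there are polygons with arbitrarily many vertices that admit regret $O(\sqrt V+1)$ for all horizons. Passing from all leaders to the final leader can therefore raise the minimax regret by an unbounded factor, even in the plane.

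## 1 Introduction

A variation bound promises small regret when the costs stay close to their mean. Hazan and Kale [9] proved two such bounds. For linear optimization over a subset of the unit ball, their regret is of the order of the square root of the total Euclidean variation. For $n$ experts, it is
$$O\Big(\sqrt{\mathrm{VAR}^{\max}_T\log n}+\log n\Big),\qquad \mathrm{VAR}^{\max}_T=\max_{t\le T}\mathrm{VAR}_t(\ell_t).$$
Here $\ell_t$ is the leader after $t$ rounds, and $\mathrm{VAR}_t(\ell_t)$ is the variation of its own costs so far.

The first bound is independent of the number of extreme points, but pays for noise in every direction. The second pays only for noise felt by a leader, but counts the experts. Two improvements suggest themselves. One is to keep the leader's variation and replace $\log n$ by the dimension. The other is to drop the maximum over $t$ and pay only for the final leader. We prove lower bounds for both, and give an example showing that the two notions of variation behave very differently.

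### 1.1 Lower bounds

Our first lower bound concerns the ball. An adversary can keep the variation of every leader below $V$ and still force regret $\Omega(\sqrt{dV\log T})$, for large $T$, $2\le d\le T^{1/4}$ and $V\le\sqrt T$. In particular, no function of $\mathrm{VAR}^{\max}_T$ alone bounds the regret on a disc.

Our second lower bound holds for every compact convex set. If only the final leader is constrained, then $n$ extreme points force regret $\frac16\sqrt{V\log n}$ over a long enough horizon, however they are arranged. So a horizon-free bound in terms of the final leader exists exactly on polytopes.

### 1.2 A polygon on which geometry helps

One might expect the second lower bound to hold for $\mathrm{VAR}^{\max}_T$ too. It does not. We construct polygons with arbitrarily many vertices, and an algorithm whose regret on them is $O(\sqrt V+1)$ whenever $\mathrm{VAR}^{\max}_T\le V$. The resulting minimax rates are as follows.

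| Decision set | Every leader has variation $\le V$ | Final leader has variation $\le V$ |
|---|---|---|
| Ball in $\mathbb R^d$ | $\sqrt{dV\log T}$ | $\sqrt{dV\log T}$ |
| Regular $n$-gon | $\sqrt{V\log n}$ | $\sqrt{V\log n}$ |
| Our $n$-gon | $\sqrt V$ | $\sqrt{V\log n}$ |

The first row holds in the range given in the abstract. The others hold for large $n$, $V\ge\log n$, and sufficiently large $T$.

### 1.3 Discussion of the results

The maximum over leaders is convenient for tuning: it is monotone in time, so it can drive a doubling trick. Our learners are given $V$ and have nothing to tune. The last row of the table shows that the maximum matters for a second reason. It restricts the route by which the adversary can bring a point into the lead.

Hazan and Kale close with the conjecture that dependence on $T$ can always be traded for dependence on a suitably defined variation. The first row shows that their measure for experts cannot play this role on general convex sets, even for linear costs and full information.

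The horizon in our second lower bound depends on the set, and the proof makes it very large for our polygons. The upper bound for these polygons holds for every horizon.

### 1.4 A brief history of variation bounds

The maximum over leaders goes back to Cesa-Bianchi, Mansour and Stoltz [2]. Steinhardt and Liang [17] replaced it by the variation of the final leader when that quantity is known. Chen, Luo and Wei [4] removed this knowledge, at the price of $\log(nT)$ in place of $\log n$.

For linear optimization, bounds in terms of the comparator's own squared costs appear in [6, 13, 5, 4]. They carry a factor that can be as large as $\sqrt{d\log T}$. Theorem 3 shows that this factor is needed even on the unit ball with $V$ known. For small-loss bounds, by contrast, Mayo [12] and Sakaue [15] obtain horizon-free regret on the ball. A related obstruction is due to Chen, Qian, Rakhlin and Zhivotovskiy [3], who show that self-normalized martingales can grow linearly in dimension two and draw consequences for linear regression.

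When regret is measured by $T$, geometry helps much more. Rank-$d$ experts admit regret $O(d\sqrt T)$ regardless of their number [10], and the vertices of a polygon have rank at most three. For sets of $n$ points in $\{0,1\}^d$, Fan et al. [8] prove the universal lower bound $\Omega(\sqrt{T\log n/\log d})$ and show that the loss of $\log d$ is sometimes necessary. We know of no earlier separation between the two notions of variation when $V$ is known.

Several of our tools are borrowed. The adversary for the ball adds a drift to the orthogonal steps of Abernethy et al. [1]. Logarithmic lower bounds on curved sets under a drift were proved by Huang et al. [11]; what we add is control of every leader's variation. The second adversary tilts weights by mean-zero affine functions, as in Eldan's stochastic localization [7], and uses the product update of [2]. The algorithm measures costs relative to a benchmark, following Sani, Neu and Lazaric [16].

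## 2 Notation and background

Let $K\subset\mathbb R^d$ be compact and convex. In round $t$ the learner plays $x_t\in K$ and then sees an affine cost $f_t$ with $|f_t|\le1$ on $K$. Affine costs on $K$ are the linear costs on $K\times\{1\}$, and on the simplex they are the usual expert costs. The cost sequence is fixed in advance, so a randomized learner can be replaced by its mean. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

Write $F_t=\sum_{s\le t}f_s$ and $F_t^*=\min_KF_t$. The regret is $\sum_{t\le T}f_t(x_t)-F_T^*$. A *leader* at time $t$ is an extreme point that minimizes $F_t$.

For a real sequence $h$, let $\mathrm{VAR}_t(h)=\min_\mu\sum_{s\le t}(h_s-\mu)^2$. For $x\in K$, let $\mathrm{VAR}_t(x)$ be the variation of the sequence $f(x)=(f_s(x))_s$. We study two minimax regrets, in both of which the learner knows $K$, $V$ and $T$:

- $R^{\max}_T(K,V)$, over sequences in which, at every $t\le T$, some leader $\ell$ has $\mathrm{VAR}_t(\ell)\le V$;
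- $R^{\mathrm{fin}}_T(K,V)$, over sequences in which this is required only at $t=T$.

Clearly $R^{\max}_T\le R^{\mathrm{fin}}_T$. Our adversaries satisfy the condition for all tied leaders, and even with $\sum_{s\le t} f_s(\ell)^2$ in place of the variation.

Let $\tilde h_s$ be $h_s$ minus the average of $h_1,\dots,h_{s-1}$, with $\tilde h_1=h_1$. Define $\tilde f_s$ in the same way, and put
$$\sigma_t(h)=\Big(\sum_{s\le t}\tilde h_s^2\Big)^{1/2}.$$
This is a seminorm in $h$ and is nondecreasing in $t$.

**Lemma 1** *If $|h_s|\le H$ for all $s$, then*
$$\sigma_t(h)^2\le H^2+2\,\mathrm{VAR}_t(h),\qquad \sum_{s\le t}h_s^2\le\sigma_t(h)^2+H\Big|\sum_{s\le t}h_s\Big|.$$

**Proof:** The standard update of the sample variance gives $\mathrm{VAR}_t(h)=\sum_{s\le t}(1-1/s)\tilde h_s^2$. This yields the first claim, and also $\mathrm{VAR}_t(h)\le\sigma_t(h)^2$. The second claim then follows from $\sum h_s^2=\mathrm{VAR}_t(h)+(\sum h_s)^2/t$. ∎

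The next lemma is a form of the bound of Steinhardt and Liang [17].

**Lemma 2** *Suppose that before round $s$, each of finitely many experts $i$ proposes a point $x^i_s\in K$, and a reference point $b_s\in K$ is given. For any prior $\pi$ and $0<\eta\le1/8$, there is an algorithm such that for all $i$ and $t$,*
$$\sum_{s\le t}f_s(x_s)\le\sum_{s\le t}f_s(x^i_s)+\frac{\log(1/\pi_i)}{\eta}+\eta\sum_{s\le t}\big(\tilde f_s(x_s^i)-\tilde f_s(b_s)\big)^2.$$
*The same holds without a reference point, with $\tilde f_s(b_s)$ replaced by $0$. The algorithm may also be started at a later round, with all three sums starting there.*

**Proof:** Write $f_s(x^i_s)-f_s(b_s)=\mu_s(i)+\xi_s(i)$, where $\xi_s(i)=\tilde f_s(x^i_s)-\tilde f_s(b_s)$. Then $\mu_s$ is known before round $s$, and $|\xi_s(i)|\le4$. Start with $\omega_1=\pi$, set
$$w_s(i)\propto\omega_s(i)e^{-\eta\mu_s(i)},\qquad \omega_{s+1}(i)=\omega_s(i)e^{-\eta\mu_s(i)-\eta\xi_s(i)-\eta^2\xi_s(i)^2},$$
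and play $x_s=\sum_iw_s(i)x_s^i$.

Let $Y=\sum_i\omega_s(i)e^{-\eta\mu_s(i)}$. Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, we have $\sum_i\omega_{s+1}(i)\le Ye^{-\eta w_s\cdot\xi_s}$. Jensen's inequality gives $\sum_i\omega_s(i)\ge Ye^{\eta w_s\cdot\mu_s}$. Hence
$$\omega_{t+1}(i)\le\exp\Big(-\eta\sum_{s\le t}w_s\cdot(\mu_s+\xi_s)\Big).$$
Taking logarithms proves the bound. The variants have the same proof. ∎

For a polytope with $n$ vertices, take the vertices as experts with a uniform prior. Lemmas 1 and 2 give
$$R^{\mathrm{fin}}_T(K,V)=O\big(\sqrt{V\log n}+\log n\big).\tag{1}$$

For the unit ball $\mathbb B_d$, use a $(1/T)$-net of size at most $(3T)^d$. Some net point has cost within $1/T$ of the final leader's in every round. Its total cost and its $\sigma_T$ are therefore within $2$ of the leader's, and
$$R^{\mathrm{fin}}_T(\mathbb B_d,V)=O\big(\sqrt{dV\log(3T)}+d\log(3T)\big).\tag{2}$$

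## 3 Algorithms and main results

### 3.1 Lower bounds

**Theorem 3** *There are absolute constants $c,m_0>0$ with the following property. Let $d\ge2$, $m\ge m_0$, $T\ge(md)^2$ and $0<V\le\sqrt T$. If $(1-\frac1{md})\mathbb B_d\subseteq K\subseteq\mathbb B_d$, then*
$$R_T^{\max}(K,V)\ge c\sqrt{dV\log m}.$$
*The adversary uses only linear costs.*

For the ball, take $m=T^{1/4}$. The regular $n$-gon inscribed in the unit circle contains $(1-5/n^2)\mathbb B_2$, so there we take $m=n^2/10$. Together with (1) and (2), this gives the following.

**Corollary 4** *Both $R^{\max}_T$ and $R_T^{\mathrm{fin}}$ are*

*(a) $\Theta(\sqrt{dV\log T})$ on $\mathbb B_d$, for large $T$, $2\le d\le T^{1/4}$ and $d\log T\le V\le\sqrt T$;*

*(b) $\Theta(\sqrt{V\log n})$ on the regular $n$-gon, for large $n$, $V\ge\log n$ and $T\ge\max\{n^4,V^2\}$.*

For the final leader, no assumption on the shape is needed.

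**Theorem 5** *Let $K$ have at least $n\ge2$ extreme points, and let $V>0$. There is $T_0=T_0(K,n,V)$ such that for all $T\ge T_0$,*
$$R_T^{\mathrm{fin}}(K,V)\ge\tfrac16\sqrt{V\log n}.$$
*Hence, by (1), $\sup_TR^{\mathrm{fin}}_T(K,V)$ is finite if and only if $K$ is a polytope.*

### 3.2 The polygon and the Stay Ahead algorithm

Fix an integer $N\ge20$ and put $M=N^6$. Let $y_k=M^{-k}$ for $0\le k<N$, and let $y_N=0$. The polygon $P_N$ is the convex hull of
$$v_k=(k,y_k)\quad(0\le k\le N),\qquad p=(M,0).$$
The slopes between consecutive points strictly increase, so all $N+2$ points are vertices.

Write $f_t(a,y)=c_t+\theta_ta+\lambda_ty$, and let $\Theta_t$ and $\Lambda_t$ be the partial sums of $\theta$ and $\lambda$. Set
$$\rho=\sqrt{2V+1},\qquad\eta=\frac1{8\rho},\qquad\delta=\frac{\rho}{N^3}.$$

A vertex $v$ is *alive* at time $t$ if $\sigma_t(f(v))\le\rho$. An alive vertex was also alive at all earlier times. By Lemma 1, the condition defining $R_T^{\max}$ supplies an alive leader at every time.

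Call time $t$ *crowded* if
$$\text{at least three of }v_0,\dots,v_N\text{ are alive},\qquad-\delta\le\Theta_t\le\rho,\qquad\Lambda_t\ge-N\rho.$$
Time $0$ is crowded. Let $\tau$ be the first time that is not, with $\tau=T+1$ if there is none. For $t<\tau$, let $k_t$ be the least $k$ for which $v_k$ is alive.

The heights $y_k$ fall so fast that a positive $\Lambda_t$ acts as a wall. Vertices to its left are very expensive, while those to its right barely feel it. During crowded times, the learner stands just to the right of the wall. If the wall later retreats, it uncovers vertices that have already paid a large cost which the learner avoided. At time $\tau$ few vertices are competitive, and multiplicative weights can take over cheaply.

Below, $[z]$ denotes $z$ clipped to $[0,1]$, and $D_t=F_t(v_1)-F_t(v_0)$.

---

**Algorithm 1** Stay Ahead

Set $j_0=1$. In each round $t\le\tau$:

1. Let $j_t$ be the least $j\ge j_{t-1}$ such that $j>k_{t-1}$ and $\Lambda_{t-1}y_j\le\delta$. (The index $N$ always qualifies, and $j_1=1$.)
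2. If $j_t\ge2$, let $b_t=v_{j_t}$. If $j_t=1$, let $z_t=[1+D_{t-1}/\rho]$, $q_t=[\frac12+\Theta_{t-1}/(4\delta)]$, and
$$b_t=\Big(1-\frac1N\Big)\big(z_tv_0+(1-z_t)v_1\big)+\frac1N\,(N+Nq_t,\,0).$$
3. Play the algorithm of Lemma 2 with reference point $b_t$ and these experts:
   - $b_t$ itself, with prior $1/3$;
   - $p$, with prior $1/3$;
   - for $0\le k\le N-2$, an expert $E_k$ with prior $\frac1{3(N-1)}$, which proposes $b_t$ if $j_t\le k+1$ and $v_k$ otherwise.

After round $\tau$, restart the algorithm of Lemma 2 without a reference point. Its experts are the vertices alive at time $\tau$, with prior proportional to $e^{-\eta F_\tau(v)}$.

---

The point $(N+Nq_t,0)$ lies on the edge from $v_N$ to $p$, so $b_t\in P_N$.

**Theorem 6** *For all $N\ge20$, $V\ge0$ and $T\ge1$, Stay Ahead guarantees*
$$R^{\max}_T(P_N,V)=O\big(\sqrt V+1\big).$$

This is tight for $1\le V\le T$, as seen from the costs $\pm y$ with independent random signs for $\lfloor V\rfloor$ rounds and zero afterwards. By Theorem 5, for $V\ge1$ and large $T$ the ratio $R^{\mathrm{fin}}_T/R^{\max}_T$ on $P_N$ is $\Omega(\sqrt{\log N})$.

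## 4 Analysis of the adversaries

We prove the two theorems first, and then the lemmas they use.

**Proof: (Theorem 3)** Take $m_0=e^{32}$, and put
$$\gamma=\sqrt{m/T},\qquad\epsilon=\frac1{md},\qquad L=\epsilon T\log m.$$
The hypotheses give $\gamma\le1$ and $L\ge\epsilon T\ge\sqrt T\ge\max\{m,V\}$.

Let $S_0=0$ and let $e_0$ be any unit vector. In round $t$, draw $u_t$ uniformly from the unit vectors orthogonal to $e_{t-1}$, and set
$$g_t=\gamma e_{t-1}+u_t,\qquad S_t=S_{t-1}+g_t,\qquad r_t=\|S_t\|,\qquad e_t=S_t/r_t.$$
The lengths are deterministic, because $r_0=0$ and $r_t^2=(r_{t-1}+\gamma)^2+1$.

**Lemma 7** *We have $\max\{\gamma t,\sqrt t\}\le r_t\le\gamma t+\sqrt t$. The sequence $J_t=r_t-\gamma t$ is nonnegative and nondecreasing, and $J_T\ge\frac{\log m}{8\gamma}$.*

The noise felt by the point $e_t$ is $W_t=\sum_{s\le t}(u_s\cdot e_t)^2$. Let $\nu$ be the first $t$ with $W_t>12L$, or $\nu=T$ if there is none.

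**Lemma 8** *We have $\Pr[\nu=T]\ge1/2$, and $\sqrt{W_t}\le\sqrt{12L}+2$ for all $t\le\nu$.*

Let $\kappa=\frac17\sqrt{V/L}\le\frac17$. The adversary uses $f_t(x)=-\kappa\,g_t\cdot x$ for $t\le\nu$, and $f_t=0$ afterwards. Since $\|g_t\|\le\sqrt2$, these costs are bounded by $1$.

A leader $\ell$ at time $t\le\nu$ has $\ell\cdot e_t\ge1-\epsilon$, and hence $\|\ell-e_t\|^2\le2\epsilon$. By the triangle inequality,
$$\Big(\sum_{s\le t}(g_s\cdot\ell)^2\Big)^{1/2}\le\gamma\sqrt T+\sqrt{W_t}+\sqrt{2\epsilon T}\le\sqrt m+\sqrt{12L}+2+\sqrt{2L}\le7\sqrt L.$$
So $\sum_{s\le t}f_s(\ell)^2\le V$. Neither the leaders nor these sums change after time $\nu$, so every realization is admissible.

Given the past, $u_t$ has mean zero, so the learner's expected cost is at least $-\kappa\gamma\,\mathbb E\nu$. The best point costs at most $-\kappa(r_\nu-\epsilon r_T)$, and $\epsilon r_T\le2\epsilon\gamma T\le1/\gamma$. The expected regret is therefore at least
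$$\kappa\Big(\mathbb EJ_\nu-\frac1\gamma\Big)\ge\frac\kappa\gamma\Big(\frac{\log m}{16}-1\Big)\ge\frac{\kappa\log m}{32\gamma}=\frac{\sqrt{dV\log m}}{224}.\qquad∎$$

**Proof: (Theorem 5)** A point $x\in K$ is *exposed* if some affine function is minimized over $K$ only at $x$. Straszewicz's theorem [14, Theorem 18.6] states that every extreme point of $K$ is a limit of exposed points. Hence there is a set $X$ of $n$ exposed points.

Put $\kappa=\sqrt{V/(7\log n)}$ and $\alpha=\min\{1/2,1/\kappa\}$. We use costs $f_t=\kappa g_t$ with $|g_t|\le\alpha$ on $K$. The learner is deterministic, so we may choose $g_t$ knowing $x_t$. For an initial block of rounds, write $G=\sum g_t$ and $Q=\sum g_t^2$.

**Lemma 9** *The adversary can play an initial block in which the learner's costs are all nonnegative, and after which some $x^*\in X$ satisfies*
$$G(x^*)\le-\tfrac12\log n,\qquad Q(x^*)\le6\log n+\tfrac14.$$
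*The block comes from a finite list that depends only on $K$, $X$ and $\alpha$.*

Choose an affine $h$ with $0\le h\le1$ on $K$ that vanishes on $K$ only at $x^*$. As $\beta\to\infty$, the minimizers of $G+\beta h$ over $K$ converge to $x^*$, by compactness. Since $Q$ is continuous, for all large $\beta$ every minimizer has $Q\le6\log n+\frac12$. Fix one $\beta$ that works for the whole finite list.

In each of the $T'$ remaining rounds, use $g_t=\beta h/T'$. For large $T$ we have $\beta/T'\le\alpha$ and $\beta^2/T'\le1/8$. Every final leader $\ell$ then satisfies
$$\sum_{t\le T}f_t(\ell)^2\le\kappa^2\big(6\log n+\tfrac58\big)\le V.$$
The learner's total cost is nonnegative, whereas that of $x^*$ is at most $-\frac\kappa2\log n\le-\frac16\sqrt{V\log n}$. ∎

**Proof: (Lemma 7)** The bounds on $r_t$ follow from the recursion by induction. The recursion also gives
$$J_t-J_{t-1}=\frac1{r_t+r_{t-1}+\gamma}\ge\frac1{2r_t}.$$
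For $t\ge T/m=\gamma^{-2}$ we have $r_t\le2\gamma t$. Hence
$$J_T\ge\sum_{T/m\le t\le T}\frac1{4\gamma t}\ge\frac{\log(m/2)}{4\gamma}\ge\frac{\log m}{8\gamma}.\qquad∎$$

**Proof: (Lemma 8)** Let $U_t=\sum_{s\le t}u_su_s^\top$, which has trace $t$. We have $e_t=a_te_{t-1}+u_t/r_t$ for a deterministic $a_t\in[0,1]$, and
$$W_t=e_t^\top U_{t-1}e_t+r_t^{-2}.$$
Since $r_t\ge\sqrt t$, it follows that $\sqrt{W_t}\le\sqrt{W_{t-1}}+2$. This proves the second claim.

Given the past, $u_t$ has mean zero and covariance at most $I/(d-1)$. Thus
$$\mathbb E[W_t\mid\text{past}]\le W_{t-1}+\beta_t,\qquad\beta_t=\frac1{r_t^2}\Big(\frac t{d-1}+1\Big).$$
By Lemma 7,
$$\sum_{t\le T}\beta_t\le\frac2d\sum_{t\le T}\min\Big\{1,\frac T{mt}\Big\}+\sum_{t\le T}\frac1t\le2\epsilon T(1+\log m)+2\sqrt T\le6L.$$
So $W_t+\sum_{t<s\le T}\beta_s$ is a nonnegative supermartingale with initial value at most $6L$. By the maximal inequality, it exceeds $12L$ with probability at most $1/2$. ∎

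**Proof: (Lemma 9)** Give each point of $X$ weight $w(x)=1$, and start with the active set $A=X$. While $|A|\ge2$, repeat the following steps.

1. Pick distinct $x',x''\in A$ by a fixed rule. Let $\bar x$ be the $w$-weighted mean of $A$, and put
$$u(x)=\alpha\,\frac{(x-\bar x)\cdot(x'-x'')}{\|x'-x''\|\operatorname{diam}K}.$$
2. Play $g_t=\pm u$, with the sign chosen so that $g_t(x_t)\ge0$. Multiply $w(x)$ by $1-g_t(x)$ for every $x\in A$.
3. If some $x\in A$ has $G(x)\le-\frac12\log n$, stop and output it. Otherwise delete from $A$ all points with $Q(x)\ge6\log n$, freezing their weights.

We have $|u|\le\alpha$ on $K$. Each round increases $Q(x')$ or $Q(x'')$ by at least $(\alpha\|x'-x''\|/(2\operatorname{diam}K))^2$, so the number of rounds is bounded. The block is determined by its signs, so the list of possible blocks is finite. An output point was active in the last round, so it has $Q\le6\log n+\frac14$.

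It remains to show that some point is output. Since $\sum_{x\in A}w(x)u(x)=0$, the total weight on $X$ is always $n$. The inequality $\log(1+z)\le z-z^2/3$ for $|z|\le\frac12$ gives $w(x)\le e^{-G(x)-Q(x)/3}$ up to the moment $x$ is deleted.

Suppose the loop ends with $|A|\le1$ and no output. Then each deleted point has weight at most $n^{-3/2}$, and a remaining point has weight at most $\sqrt n$. The total is at most $(n-1)n^{-3/2}+\sqrt n<n$, a contradiction. ∎

## 5 Analysis of the Stay Ahead algorithm

**Proof: (Theorem 6)** Let $C_t$ be the algorithm's total cost after $t$ rounds. We use one lemma for each phase.

**Lemma 10** *For $t<\tau$, we have $C_t\le F_t^*+O(\rho)$.*

**Lemma 11** *If $\tau\le T$, then $Z:=\sum_{v\text{ alive at }\tau}e^{-\eta(F_\tau(v)-F_\tau^*)}\le40$.*

If $\tau>T$, Lemma 10 finishes the proof. Otherwise $C_\tau\le F^*_\tau+O(\rho)$, since a single round adds at most $2$ to the regret.

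Let $\ell$ be an alive leader at time $T$. It was alive at time $\tau$, and its prior in the second phase satisfies
$$\frac1\eta\log\frac1{\pi_\ell}=F_\tau(\ell)-F_\tau^*+\frac{\log Z}\eta.$$
Lemma 2 now gives
$$C_T-C_\tau\le F_T^*-F_\tau^*+\frac{\log40}\eta+\eta\rho^2.$$
Adding the two phases yields $C_T\le F_T^*+O(\rho)$. ∎

We turn to the deferred lemmas. Comparing the costs of $p$, $v_N$ and $v_0$ gives $(M-N)|\theta_t|\le2$ and $|\lambda_t-N\theta_t|\le2$. Hence
$$|\theta_t|\le3/M\le\delta,\qquad|\lambda_t|\le3.\tag{3}$$
Since $y_{j_t}\le1/M$, step 1 of the algorithm then implies
$$\Lambda_ty_{j_t}\le2\delta.\tag{4}$$

**Proof: (Lemma 11)** All quantities are taken at time $\tau$. If at most two of the $v_k$ are alive, then $Z\le3$. Otherwise one of three cases holds.

*Case $\Theta>\rho$.* Let $d_k=y_k-y_{k+1}$. Then $F(v_{k+1})-F(v_k)=\Theta-\Lambda d_k$ and $d_k\ge(M-1)d_{k+1}>0$. Let $k^*$ be the least $k$ with $\Lambda d_k\le\Theta/2$, or $N$ if there is none.

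The increments $\Theta-\Lambda d_k$ are at least $\rho/2$ for $k\ge k^*$, and at most $-\rho/2$ for $k\le k^*-2$. So the cost grows by at least $\rho/2$ per step to the right of $v_{k^*}$ and to the left of $v_{k^*-1}$. Counting $p$ separately, $Z\le1+2\sum_{i\ge0}e^{-i/16}\le40$.

*Case $\Theta<-\delta$.* Time $\tau-1$ was crowded, so $\Lambda\ge-N\rho-3$ by (3). For every $k$,
$$F(v_k)-F(p)\ge\delta(M-N)-N\rho-3\ge N\rho/2.$$

*Case $\Theta\ge-\delta$ and $\Lambda<-N\rho$.* For every $k\ge1$,
$$F(v_k)-F(v_0)\ge-N\delta+N\rho(1-1/M)\ge N\rho/2.$$

In the last two cases, $Z\le2+(N+1)e^{-N/16}\le40$. ∎

Lemma 10 rests on two further facts. The first says that three alive vertices limit the noise. The second bounds the cost $B_t=\sum_{s\le t}f_s(b_s)$ of the reference points.

**Lemma 12** *For $t<\tau$, we have $\sigma_t(\theta)\le3\rho$ and $y_{k_t}\sigma_t(\lambda)\le7N\rho$. If $p$ is alive at time $t$, then also $M\sigma_t(\theta)\le4\rho$.*

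**Lemma 13** *For $1\le t<\tau$, we have $B_t\le F_t(v_{j_t})+O(\rho)$. If $j_t=1$, then also $B_t\le F_t(v_0)+O(\rho)$.*

**Proof: (Lemma 10)** The case $t=0$ is trivial. Fix $1\le t<\tau$ and an alive leader $\ell$ at time $t$, and write $j=j_t$.

*Case 1: $\ell=v_k$ with $k\ge j-1$.* Lemma 2, applied to the expert that proposes the reference points, gives $C_t\le B_t+8\rho\log3$. If $k=0$, then $j=1$ and Lemma 13 applies directly. If $k\ge1$, consider
$$F_t(v_j)-F_t(v_k)=(j-k)\Theta_t+(y_j-y_k)\Lambda_t.$$
The first term is at most $\max\{\rho,N\delta\}=\rho$. The second is at most $2\delta$ if $\Lambda_t\ge0$, by (4), and at most $N\rho/M$ otherwise. Lemma 13 again gives the claim.

*Case 2: $\ell=v_k$ with $k\le j-2$.* Let $s+1$ be the first round with $j_{s+1}\ge k+2$, so that $1\le s<t$ and $j_s\le k+1$. The vertex $v_k$ was alive at time $s$, so $k+1>k_s$. The index $k+1$ was therefore rejected because $\Lambda_sy_{k+1}>\delta$, which gives $\Lambda_sy_k>M\delta=N^3\rho$. By Lemma 13 and (4),
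$$B_s-F_s(v_k)\le(j_s-k)\Theta_s+2\delta-N^3\rho+O(\rho)\le-N^3\rho+O(\rho).$$
Thus the expert $E_k$ has total cost at most $F_t(v_k)-N^3\rho+O(\rho)$.

Up to round $s$, this expert proposes the reference point. In a later round $r$,
$$|\tilde f_r(v_k)-\tilde f_r(b_r)|\le N|\tilde\theta_r|+y_k|\tilde\lambda_r|.$$
Since $k\ge k_t$, Lemma 12 bounds the sum of the squares of these terms by $(10N\rho)^2$. Lemma 2 gives
$$C_t\le F_t(v_k)+\rho\big(-N^3+8\log(3N)+12.5N^2\big)+O(\rho).$$
The bracket is negative for $N\ge20$.

*Case 3: $\ell=p$.* By Lemma 2, it suffices to show that $\sum_{s\le t}(\tilde f_s(p)-\tilde f_s(b_s))^2=O(\rho^2)$. Writing $y(b_s)$ for the height of $b_s$,
$$|\tilde f_s(p)-\tilde f_s(b_s)|\le M|\tilde\theta_s|+y(b_s)|\tilde\lambda_s|.$$
Lemma 12 gives $M\sigma_t(\theta)\le4\rho$. For the second term, we group the rounds by the value of $j_s$ and use $|\tilde\lambda_s|\le6$.

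Let $r\le t$ be the last round with $j_r=1$. Both $v_0$ and $p$ are alive at time $r-1$, and $f(v_0)-f(p)=\lambda-M\theta$. So $\sigma_{r-1}(\lambda)\le6\rho$ and $\sigma_r(\lambda)\le12\rho$. As heights are at most $1$, this group contributes $O(\rho^2)$.

For a value $i\ge2$ taken by the index, let $r\le t$ be the last round with $j_r=i$. Then $y_i\le y_{k_{r-1}}/M$, so Lemma 12 gives $y_i\sigma_r(\lambda)\le(7N\rho+6)/M\le\rho/N$. There are at most $N$ such groups, so together they contribute $O(\rho^2)$. ∎

**Proof: (Lemma 12)** Let $k=k_t<k'<k''$ index three alive vertices, and write $\sigma$ for $\sigma_t$. The cost difference of two alive vertices has seminorm at most $2\rho$. Applying this to the pairs $(v_k,v_{k'})$ and $(v_{k'},v_{k''})$, and using $y_{k'}\le y_k/M$, we get
$$\tfrac12y_k\sigma(\lambda)\le2\rho+N\sigma(\theta),\qquad\sigma(\theta)\le2\rho+y_k\sigma(\lambda)/M.$$
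Substituting the first inequality into the second gives $\sigma(\theta)\le3\rho$. The first then gives $y_k\sigma(\lambda)\le7N\rho$.

If $p$ is alive, the pair $(v_{k'},p)$ gives $(M-N)\sigma(\theta)\le2\rho+7N\rho/M$. Hence $M\sigma(\theta)\le4\rho$. ∎

**Proof: (Lemma 13)** Suppose first that $j_t=1$. Then at every time $r\le t-1$, the vertex $v_0$ is alive and $\Lambda_ry_1\le\delta$. Put
$$\Delta_s=f_s(v_1)-f_s(v_0)=\theta_s-(1-y_1)\lambda_s,$$
so that $|\Delta_s|\le2$. For $s\le t$,
$$f_s(b_s)=\Big(1-\frac1N\Big)\big(f_s(v_1)-z_s\Delta_s\big)+\frac{f_s(v_N)}N+q_s\theta_s.$$
We will show that the last term earns back what oscillations of $\Theta$ near zero cost the first term.

Define two sets of rounds $s\le t$:

- $I$, in which the segment from $D_{s-1}$ to $D_s$ meets $(-\rho,0)$;
- $I'$, in which $|\Theta_{s-1}|\le2\delta$ and $|\Theta_s|\le2\delta$.

Consider the convex functions
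$$\psi(x)=\int_0^x[1+u/\rho]\,du,\qquad\chi(x)=\int_0^x\big[\tfrac12+u/(4\delta)\big]\,du.$$
The first has second derivative $1/\rho$ on $(-\rho,0)$ and is affine on either side of this interval. The second has second derivative $1/(4\delta)$ on $(-2\delta,2\delta)$. Since $z_s=\psi'(D_{s-1})$ and $q_s=\chi'(\Theta_{s-1})$, Taylor's formula gives
$$\sum_{s\le t}z_s\Delta_s\ge\psi(D_t)-\frac1{2\rho}\sum_{s\in I}\Delta_s^2,\qquad\sum_{s\le t}q_s\theta_s\le\chi(\Theta_t)-\frac1{8\delta}\sum_{s\in I'}\theta_s^2.$$

We have $\psi(D_t)\ge\max\{D_t,0\}-\rho/2$. Time $t$ is crowded, so $\chi(\Theta_t)\le\rho$, and $F_t(v_N)-F_t(v_i)\le2N\rho$ for $i=0,1$. Therefore
$$B_t\le\min\{F_t(v_0),F_t(v_1)\}+O(\rho)+\frac1{2\rho}\sum_{s\in I}\Delta_s^2-\frac{N^3}{8\rho}\sum_{s\in I'}\theta_s^2.\tag{5}$$

To bound the sum over $I$, call a time $r\le t-1$ *marked* if $-\rho-2\le D_r<0$, and say that rounds $r$ and $r+1$ *adjoin* time $r$. Time $0$ is not marked. Every round of $I$, except possibly round $t$, adjoins a marked time. There are two kinds of marked times.

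*Marked times with $\Theta_r>\delta$.* At such a time $v_1$ is the unique leader. It beats $v_0$ because $D_r<0$, and it beats every other vertex by at least $\Theta_r-\max\{\Lambda_r,0\}y_1>0$. So $v_1$ is alive, and $\sigma_r(\Delta)\le2\rho$.

For the last such $r$, Lemma 1 gives $\sum_{s\le r}\Delta_s^2\le4\rho^2+2(\rho+2)$. Adding at most $4$ for round $r+1$, all rounds adjoining times of this kind contribute $O(\rho^2)$.

*Marked times with $|\Theta_r|\le\delta$.* By (3), the adjoining rounds belong to $I'$. Take the last such $r$, and an index $k\ge1$ for which $v_k$ is alive at time $r$. Let
$$h_s=f_s(v_k)-f_s(v_0)=k\theta_s-(1-y_k)\lambda_s.$$
From $D_r=\Theta_r-(1-y_1)\Lambda_r$ we get $|\Lambda_r|\le7\rho$, so $|\sum_{s\le r}h_s|\le8\rho$. Since $\sigma_r(h)\le2\rho$, Lemma 1 gives $\sum_{s\le r}h_s^2\le20\rho^2$. Moreover,
$$|\Delta_s|\le|\theta_s|+(1-y_k)|\lambda_s|\le(N+1)|\theta_s|+|h_s|.$$
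So the rounds adjoining times of this kind contribute at most $40\rho^2+4+2(N+1)^2\sum_{s\in I'}\theta_s^2$.

Altogether,
$$\sum_{s\in I}\Delta_s^2\le O(\rho^2)+2(N+1)^2\sum_{s\in I'}\theta_s^2.$$
Since $(N+1)^2\le N^3/8$, inequality (5) proves both claims when $j_t=1$.

In the remaining rounds $b_t=v_{j_t}$, so $B_t-F_t(v_{j_t})$ changes only when the index moves. A move from $j=j_{t-1}$ to $j'=j_t$ changes it by
$$F_{t-1}(v_j)-F_{t-1}(v_{j'})=-(j'-j)\Theta_{t-1}+(y_j-y_{j'})\Lambda_{t-1}\le3\delta(j'-j),$$
using $\Theta_{t-1}\ge-\delta$ and (4). The index never decreases, so these changes add up to at most $3N\delta\le\rho$. ∎

## 6 Conclusions and Future Work

Over long horizons, the factor $\sqrt{\log n}$ is unavoidable on every polytope when only the final leader has small variation. When every leader has small variation, the factor remains on regular polygons, becomes $\sqrt{d\log T}$ on the ball, and disappears on $P_N$.

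We have not characterized $R^{\max}_T(K,V)$ for general $K$. The two families of polygons show that the dimension and the number of vertices do not determine it. We also do not know whether a single set with infinitely many extreme points can have a horizon-free bound in terms of $\mathrm{VAR}^{\max}_T$, or whether the two notions can be separated at horizons polynomial in the number of vertices.
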